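# Learning an Exogenous Block MDP from a Random Trajectory Is Hard, Even with Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exogenous Block Markov Decision Process (Ex-BMDP) models an agent whose observations mix a small, deterministically controlled latent state with time-correlated noise. Levine et al. (2025a) showed that the latent dynamics can be learned from one trajectory without resets. Their algorithm, STEEL, repeats action sequences in loops and otherwise only trains binary classifiers. With linear classifiers, it therefore runs in polynomial time. Other methods for this setting commonly use data collected with uniformly random actions.

We ask whether random data admit any comparably efficient algorithm, and show that they do not. Assuming subexponential hardness of Learning With Errors, we construct fast-mixing Ex-BMDPs in which every latent state is linearly separable from the rest, yet no polynomial-time algorithm can tell from a random trajectory **whether the actions have any effect at all**. A trajectory of polylogarithmic length determines the model exactly, so the obstacle is purely computational. We also prove an unconditional exponential lower bound on calls to STEEL's training oracle, with two latent states and near-uniform coverage. Finally, we show that a fixed, non-adaptive schedule of loops removes the computational obstacle.

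## 1 Introduction

We study the computational cost of discovering latent states in a control environment. Picture a robot that has been left to move at random while its actions and camera images are logged. We would like to extract from this log a small model of whatever the robot controls. If the log contains enough information, and classifiers of the relevant kind are easy to train, can the model be found efficiently?

We pose this question for the Ex-BMDP (Efroni et al., 2022). An *endogenous* state evolves deterministically, $s_{t+1}=T(s_t,a_t)$. An *exogenous* state $e_t$ follows a Markov chain that ignores the actions. The agent sees only $x_t\sim\mathcal Q(s_t,e_t)$, which determines $s_t$ through an unknown encoder $\phi^*$. A hypothesis class $\mathcal F$ contains a one-versus-rest classifier for each endogenous state.

STEEL (Levine et al., 2025a) learns $T$ and $\phi^*$ from a single trajectory. Its authors note that its training oracle is tractable for linear models. They also exhibit "double-prime loop" environments, which a random walk explores easily, but on which STEEL empirically outperforms multistep inverse methods trained on random data. That gap concerns the sample efficiency of particular objectives. It leaves open whether a better algorithm could do with random data what STEEL does with loops.

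We show that none can, under a standard cryptographic assumption. Our environments have at most $N$ states and actions. Their diameter, mixing time and observation dimension are polylogarithmic in $N$, and $\mathcal F$ consists of linear classifiers. They separate three costs:

$$
\underbrace{\operatorname{polylog}N}_{\text{random steps that determine }T}\ \ll\ \underbrace{\operatorname{poly}(N)}_{\text{time with loops}}\ \ll\ \underbrace{\exp\big((\log N)^{1+\Omega(1)}\big)}_{\text{time required with random actions}} .
$$

The exponent $1+\Omega(1)$ can be taken arbitrarily close to $2$ if the known attacks on Learning With Errors (LWE) are essentially optimal.

Each half of the problem is easy by itself. Given $\phi^*$, the observed transitions can be read off the log. Given $T$ and the initial state, every observation has an exact label, and fitting the encoder is linear programming. Our construction uses two encryption schemes so that each half conceals the other.

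In summary, we (1) prove cryptographic hardness of learning Ex-BMDPs with linear classifiers from a random trajectory, (2) prove an exponential oracle lower bound that holds under near-uniform coverage, and (3) give an oracle-efficient algorithm for non-adaptive data that contain loops.

## 2 Related Works

### 2.1 Representation Learning for Ex-BMDPs

Efroni et al. (2022) learn Ex-BMDPs in the episodic setting. Lamb et al. (2023) and Levine et al. (2024) propose the AC-State and ACDF objectives for data without resets, and use uniformly random actions in some or all of their experiments. These objectives optimize an encoder jointly with a dynamics model. Levine et al. (2025b) study offline, action-free episodes. To our knowledge, no computational separation between random and chosen actions was known in the single-trajectory setting.

### 2.2 Computational Lower Bounds for Block MDPs and Automata

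The closest earlier result is that of Golowich et al. (2024). Under a noisy-parity assumption, they separate reward-free exploration in Block MDPs from regression, by any fixed polynomial factor. Their latent dynamics are stochastic, and their regression problem is tractable only on distributions generated by their MDPs. They also prove a lower bound relative to a regression oracle. On the positive side, they observe that regression suffices for episodic learning with deterministic dynamics, and for reward-directed offline learning with coverage. Rohatgi and Foster (2025) identify regression on *pairs* of observations as a minimal oracle for episodic Block MDPs, and prove a lattice-based lower bound for a more general low-rank model.

Our results show that determinism and coverage, even together, do not make representation learning oracle-efficient on one random trajectory.

| | Task | Deterministic dynamics | Classifier training | Gap |
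|---|---|---|---|---|
| Golowich et al. (2024), main separation | Episodic exploration | ✗ | Special class, restricted distributions | Any fixed polynomial |
| **Theorem 1** | Learning from a random trajectory | ✓ | Linear class, all datasets | Superpolynomial |
| **Theorem 2** | Learning from a random trajectory | ✓ | Black-box oracle | Exponential, unconditional |

*Table 1: Separations between learning in a latent-state environment and training a predictor.*

Gaps between passive and active learning are classical for automata (Angluin, 1987; Kearns and Valiant, 1994), and hidden Markov models can encode noisy parities (Mossel and Roch, 2006). In those problems an output does not reveal the state. Here a linear classifier recognizes each state, without error, from one observation.

### 2.3 Techniques from Lattice Cryptography

We borrow several ideas. Klivans and Sherstov (2009) express lattice decryption through quadratic threshold functions, and Tiegel (2023) derives hardness of agnostic halfspace learning from lattice problems. Applebaum et al. (2009) show that LWE secrets may be short, and that linear functions of a key can be encrypted by shifting the public vector. Replacing uniform vectors by LWE samples and flooding the resulting error appears in Goldwasser et al. (2010).

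Our construction contains a cycle of two keys with different dimensions and moduli. Key cycles can be insecure (Alamati and Peikert, 2016), so we prove the security of ours directly. We make no circular-security assumption.

## 3 Notation and Assumptions

- **Model.** We use the setting of Levine et al. (2025a). The endogenous state space $\mathcal S$ has at most $N$ states, each reachable from every other within $D$ steps. The action set is $\mathcal A$. The exogenous chain is irreducible and aperiodic, with mixing time at most $\hat t_{\rm mix}$. Both $N$ and $\hat t_{\rm mix}$ are known. For every $s$, some $f\in\mathcal F$ satisfies $f(x)=\mathbf 1[\phi^*(x)=s]$ on all observations that can be emitted.

- **Training oracle.** Given datasets $D_0$ and $D_1$, the oracle returns some $f\in\mathcal F$. If any member of $\mathcal F$ equals $0$ on $D_0$ and $1$ on $D_1$, the returned $f$ must do so too.

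- **STEEL.** By Theorem 1 of Levine et al. (2025a), with probability $1-\delta$, STEEL returns $T$ up to a relabeling of states, together with an encoder whose error on each state is at most $\epsilon$ under stationary noise. Its number of steps is polynomial in $N$, $|\mathcal A|$, $\hat t_{\rm mix}$, $\log|\mathcal F|$, $1/\epsilon$ and $\log(1/\delta)$. Its computation consists of polynomially many oracle calls, shortest-path searches and bookkeeping operations.

- **Random trajectory.** This is a sequence $x_0,a_0,x_1,a_1,\dots$ in which the actions are independent and uniform. The learner sees both observations and actions.

- **LWE** (Regev, 2009). Let $\chi_d$ be the distribution on integers $\eta\in[-d,d]$ with mass proportional to $\exp(-\eta^2/2d)$. The problem $\mathrm{LWE}(d,p)$ is to distinguish samples $(u,\langle y,u\rangle+\eta \bmod p)$ from uniform pairs. Here $y\in\mathbb Z_p^d$ is a uniform secret, and each sample has a fresh uniform $u$ and a fresh $\eta\sim\chi_d$. The problem is *$t$-hard* if circuits of size $t$ have advantage $d^{-\omega(1)}$.

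- **General notation.** We identify $\mathbb Z_p$ with $\{0,\dots,p-1\}$. Inner products are over the integers unless a modulus is shown. *Negligible* means $n^{-\omega(1)}$. We ignore the exponentially small error incurred when circuits sample $\chi_d$.

**Assumption 1 (subexponential LWE).** There are constants $\alpha\in(1/2,1)$ and $\beta\in(0,1)$ such that, for moduli $p=p(d)$ that are powers of two:

1. $\mathrm{LWE}(d,p)$ is $2^{d^\alpha}$-hard whenever $p$ is polynomial in $d$.
2. $\mathrm{LWE}(d,p)$ is $2^{d^\beta}$-hard whenever $p\le 2^{d^\beta}$.

Known attacks are consistent with every $\alpha<1$ and every $\beta<1/2$. See Brakerski et al. (2013) for reductions from worst-case lattice problems to LWE with power-of-two moduli.

## 4 Hardness with Linear Classifiers

The construction is given in full in Appendix A. This section states its properties, which are proved in Appendix B.1, and explains the design.

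**Theorem 1.** *Suppose Assumption 1 holds, and fix $\gamma\in(1/2,\alpha)$. For every sufficiently large power of four $n$, there are a number $N=2^{\Theta(\sqrt n\log n)}$, a class $\mathcal F$ of linear classifiers, a distribution $\mathfrak M_n$ over Ex-BMDPs with initial states, and an Ex-BMDP $M_0$ in which actions have no effect, with the following properties.*

*(a) **Looping is efficient.** Every $M$ in the support of $\mathfrak M_n$ satisfies the model assumptions, with $|\mathcal S|,|\mathcal A|\le N$, $D\le3\sqrt n$ and $\hat t_{\rm mix}=\sqrt n$. Both $\log|\mathcal F|$ and the bit length of an observation are $\operatorname{poly}(n)$, and linear programming implements the training oracle. Hence STEEL learns $M$ in time $\operatorname{poly}(N,1/\epsilon,\log(1/\delta))$.*

*(b) **A short random trajectory contains the answer.** A computationally unbounded learner that knows $\mathfrak M_n$ recovers $T$ and $\phi^*$ exactly from $\operatorname{poly}(n)$ random steps, with probability at least $1-2^{-n}$.*

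*(c) **Control is undetectable.** No circuit of size $2^{n^\gamma}$ distinguishes a random trajectory of $M\sim\mathfrak M_n$ from one of $M_0$ with advantage greater than $3/n$.*

*(d) **Learning is hard.** No circuit of size $2^{n^\gamma}$ recovers $T$, up to relabeling, from a random trajectory of $M\sim\mathfrak M_n$ with probability greater than $4/n$.*

The circuits may depend on $\mathfrak M_n$ and may read trajectories as long as their size allows. Since $2^{n^\gamma}=\exp((\log N)^{2\gamma-o(1)})$, the lower bound is superpolynomial in $N$. It applies to every objective, architecture and optimizer.

Two obstacles shape the construction. First, decrypting an LWE ciphertext is not a linear operation, because one must know how many times the inner product wrapped around the modulus. Second, our reduction must be able to simulate random actions but *not* loops. Otherwise it could run STEEL and break LWE.

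**Step 1: The dynamics compute a hidden inner product.** Time is divided into *epochs* of $B=\sqrt n$ steps. Each action supplies $B$ coordinates, so the actions of an epoch spell out a vector $v\in\mathbb Z_q^n$, where $q=\operatorname{poly}(n)$. The state records the contribution of each action to $\langle c,v\rangle$, for a secret $c$. When the epoch ends, it keeps only the total, called $m_0$. There are $q^n$ possible epochs, far more than a polynomial-time learner will see.

**Step 2: One ciphertext displays the state for a whole epoch.** The exogenous process supplies a vector $r$, which is reused throughout the epoch. For a second secret $k$ and a large modulus $P$, the number $\langle k,r\rangle\bmod P$ is a pad with $B$ digits available for messages. The recorded values are added to successive digits, and fresh noise covers the digits not yet used. All steps of the epoch thus rely on a single inner product.

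**Step 3: The state unlocks the wrap count.** Each observation also contains a coarse approximation to the integer $\langle k,r\rangle$, masked by adding $m_0$ modulo $q$. A one-versus-rest classifier tests a *specific* state, so it has a candidate $m_0$ built into its weights. With the right candidate it removes the mask, obtains the wrap count, and checks the ciphertext by a quadratic inequality. With any wrong state, the check fails. The observations consist of quadratic features, so the check is linear.

**Step 4: Random actions renew the mask.** If the agent repeats one epoch in a loop, $m_0$ is constant and hides nothing. With random actions, $m_0=\langle c,v\rangle$ is the pad of a fresh LWE sample. So $c$ protects $k$, while $k$ protects the partial sums that would reveal $c$. To resolve this circle, we pass to an indistinguishable experiment in which $k$ is an affine function of $c$ and the displayed messages cancel. The remaining dependence on $c$ is simulated by shifting $v$. This shift leaves uniform actions uniform, but it could not produce a loop.

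## 5 The Roles of Coverage and Adaptivity

The environments of Theorem 1 contain states that a random walk rarely visits. Parts (b) and (c) show that these states do not account for the gap. For algorithms that use $\mathcal F$ only through the training oracle, we can remove rare states altogether, along with the cryptographic assumption and the exogenous process.

**Theorem 2.** *For every sufficiently large multiple $n$ of $8$, there is a distribution over Ex-BMDPs, realizable classes $\mathcal F$ and valid training oracles with the following properties. There are two endogenous states, $n$ actions and one exogenous state, and $\log|\mathcal F|=O(n^4)$. Under random actions, every state-action pair has probability at least $1/(4n)$ at every time $t\ge1$.*

*Suppose a learner sees at most $2^{n/8}$ observations of a random trajectory, and accesses $\mathcal F$ only through at most $2^{n/8}$ oracle calls. Even with unlimited computation, it recovers $T$ with probability $O(2^{-n/8})$.*

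STEEL learns these environments with $\operatorname{poly}(n)$ steps and oracle calls. However, STEEL differs from a random policy in two ways: it loops, and it adapts. The next theorem shows that looping alone is enough.

Consider a policy with $J$ rounds. Each round consists of a *hold*, which repeats one fixed action, followed by a *walk* of $H$ uniformly random actions. The whole action sequence can be drawn in advance. Let

$$
n_s:=\Big\lceil \log_{16/9}\frac{N\,(2J+N|\mathcal A|)\,|\mathcal F|}{\delta}\Big\rceil .
$$

**Theorem 3.** *With holds of length $O((N+\hat t_{\rm mix})\,n_s)$, there is an algorithm that runs in polynomial time given the training oracle and has the following guarantee on every Ex-BMDP of Section 3. With probability at least $1-\delta$, it returns a partial transition table that agrees with $T$ up to relabeling, and it correctly labels every observation in all but at most $2n_s|\mathcal S||\mathcal A|$ of the $J$ walks.*

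*Suppose also that $J\ge 8(n_sN|\mathcal A|+\ln(1/\delta))$, and that $H$ is at least twice the expected time for a random walk to traverse all transitions from the worst starting state. Then the table is complete with probability at least $1-2\delta$.*

On the environments of Theorem 1, this labels 99% of the walks in time $\operatorname{poly}(N,H)$. On those of Theorem 2, it recovers $T$ with $\operatorname{poly}(n)$ steps and oracle calls. A hold provides many observations known to share a state, and labels then propagate from that state into the random data.

## 6 Limitations and Conclusion

The lower bound of Theorem 1 is only quasi-polynomial. Our family cannot give more, because its dynamics are specified by $O(n\log n)$ bits. The construction also uses a large action set and classifiers with very small margin.

Theorem 1 does not provide coverage of every state. Theorem 2 does, but it treats $\mathcal F$ as a black box. We have not obtained a single lower bound with both linear classifiers and full coverage. Both lower bounds concern uniformly random actions, and say nothing about goal-directed exploration.

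Within these limits, looping has a computational role that is separate from reaching distant states or waiting for noise to mix. It supplies the first labeled examples, and an efficient learner may be unable to obtain these from a random trajectory.

## A Full Construction

**Parameters.** Let $n$ be a sufficiently large power of four. Define the polynomially bounded parameters

$$
B=\sqrt n,\quad h=n^{\lceil 2/\beta\rceil},\quad K=h^2n^3,\quad L=32hK,\quad q=L^2,\quad \Lambda=n^2q,
$$

and the large parameters

$$
G=2^n,\qquad P=G^{B+1},\qquad g_j=G^{B-j}\quad(0\le j<B).
$$

All of these are powers of two. Note that $g_j\ge G$ and $\log_2P\le n^2\le h^\beta$.

**Keys.** Draw $c\sim\chi_n^n$, and split it into consecutive chunks $c^1,\dots,c^B\in\mathbb Z^B$. Independently, draw $k$ uniformly from $\{0,\dots,K-1\}^{h+n}$. Then

$$
\|k\|_1+n\le 2hK=L/16. \tag{1}
$$

**Endogenous dynamics.** Let $\mathcal A=\mathbb Z_q^B$. A state is a tuple $s=(m_0,\dots,m_j)$ with $0\le j<B$, where

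$$
m_0\in\{\langle c,v\rangle:v\in\mathbb Z_q^n\},\qquad m_i\in\{\langle c^i,a\rangle:a\in\mathcal A\}\quad(1\le i\le j).
$$

These inner products are over the integers, so $|m_i|\le\Lambda$ for all $i$. We call $j$ the *clock* of $s$. Given an action $a$, put $m_{j+1}=\langle c^{j+1},a\rangle$ and

$$
T(s,a)=\begin{cases}(m_0,\dots,m_{j+1})&\text{if }j<B-1,\\ (m_1+\dots+m_B)&\text{if }j=B-1.\end{cases}
$$

The initial state is $(\langle c,v_0\rangle)$, for a uniform $v_0\in\mathbb Z_q^n$. The law of $(c,k,v_0)$ defines $\mathfrak M_n$.

**Exogenous dynamics.** At each step an independent *token* $(r,\eta)$ is drawn, with $r$ uniform in $\mathbb Z_P^{h+n}$ and $\eta\sim\chi_n$. The exogenous state is the list of the $B$ most recent tokens. It starts in its stationary distribution.

**Emissions.** Let $\rho(r)=\lfloor Lr/P\rfloor$, taken coordinatewise, and let $\mu(s)=\sum_{i\le j}g_im_i$. A state $s$ with clock $j$ uses the token $(r,\eta)$ drawn $j$ steps earlier, together with a fresh $\xi$ uniform in $\{0,\dots,g_j/4-1\}$. It computes

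$$
z=m_0+\langle k,\rho(r)\rangle+\eta\bmod q,\qquad b=\langle k,r\rangle+\mu(s)+\xi\bmod P. \tag{2}
$$

With $\theta=\lfloor4b/P\rfloor$, the observation is

$$
x=\mathbf e_{(j,z,\theta)}\otimes(1,r,b)\otimes(1,r,b), \tag{3}
$$

where $\mathbf e_{(j,z,\theta)}$ is a one-hot vector of length $4Bq$. Each of $x$ and $(j,r,z,b)$ is efficiently computable from the other.

**Classifiers.** The observations have dimension $d_x=4Bq(h+n+2)^2$. The class $\mathcal F$ consists of all functions $x\mapsto\mathbf 1[\langle\omega,x\rangle\ge0]$, for $\omega\in\mathbb R^{d_x}$, on the grid $\{0,\dots,P^2-1\}^{d_x}$.

**The null environment $M_0$.** Its endogenous state is only the clock, which starts at $0$ and advances modulo $B$ under every action. Its tokens are uniform triples $(r,z,b^\circ)\in\mathbb Z_P^{h+n}\times\mathbb Z_q\times\mathbb Z_P$, stored and selected as above. It emits (3) with $b=b^\circ+\xi\bmod P$.

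## B Proofs

### B.1 Proof of Theorem 1

#### B.1.1 Linear separability and part (a)

**Proposition 1.** *For every state $s'$, there is a vector $\omega$ such that an observation $x$ emitted by a state $s$ satisfies $\langle\omega,x\rangle\ge0$ if and only if $s=s'$.*

*Proof.* First suppose that $s$ and $s'=(m_0',\dots,m_j')$ have the same clock $j$. Let $y'$ be the representative of $z-m_0'$ modulo $q$ in $[-q/2,q/2)$. Define

$$
w'=\Big\lfloor \frac{y'}{L}-\frac\theta4+\frac12\Big\rfloor,\qquad \Delta=b+Pw'-\langle k,r\rangle-\mu(s').
$$

*Case $s=s'$.* Let $y=\langle k,\rho(r)\rangle+\eta$. By (1), $|y|\le q/16$, so $y'=y$. Again by (1),

$$
\Big|\frac{\langle k,r\rangle}{P}-\frac yL\Big|\le\frac{\|k\|_1+n}{L}\le\frac1{16}.
$$

By (2), the wrap count $w=(\langle k,r\rangle+\mu(s)+\xi-b)/P$ is an integer. We have $|\mu(s)+\xi|\le(2\Lambda+1)P/G\le P/16$ and $|b/P-\theta/4|<1/4$. Therefore

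$$
\Big|w-\Big(\frac yL-\frac\theta4\Big)\Big|<\frac1{16}+\frac1{16}+\frac14<\frac12.
$$

So $w'=w$, and $\Delta=\xi\in[0,g_j/4)$.

*Case $s\ne s'$.* Whatever the value of $w'$, we have $\Delta-\xi\equiv\mu(s)-\mu(s')\pmod P$. Let $i$ be the first index at which the states differ. It contributes at least $g_i$ in absolute value to $\mu(s)-\mu(s')$, while all later indices together contribute at most $4\Lambda g_i/G<g_i$. Thus $0<|\mu(s)-\mu(s')|\le4\Lambda P/G<P$. Since $g_j$ divides $P$, $\mu(s)$ and $\mu(s')$, the number $\Delta-\xi$ is a nonzero multiple of $g_j$. Hence $|\Delta|>3g_j/4$.

In both cases, $g_j^2/4-\Delta^2\ge0$ exactly when $s=s'$. For fixed $(z,\theta)$, the integer $w'$ is constant, so this expression is a quadratic form in $(1,r,b)$. Put its coefficients in the block of $\omega$ indexed by $(j,z,\theta)$. In blocks whose clock differs from that of $s'$, put the coefficients of the constant $-1$. ∎

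Proposition 1 gives realizability, and shows that distinct states emit disjoint sets of observations. The other claims of part (a) follow from the construction:

- Both $|\mathcal S|$ and $|\mathcal A|=q^B$ are at most $N:=B(2\Lambda+1)^B=2^{\Theta(\sqrt n\log n)}$.
- To reach a given state, finish the current epoch, spend one epoch setting $m_0$, and then set $m_1,\dots,m_j$. So $D\le3B$.
- After $B$ steps, the exogenous state is exactly stationary, whatever its initial value. The chain is thus irreducible and aperiodic, with mixing time at most $B$.
- The class $\mathcal F$ has VC dimension at most $d_x$, so the Sauer–Shelah lemma gives $\log|\mathcal F|=O(d_x^2\log P)=\operatorname{poly}(n)$.
- A consistent classifier exists exactly when the constraints $\langle\omega,x\rangle\ge0$ on $D_1$ and $\langle\omega,x\rangle\le-1$ on $D_0$ are feasible. This is a linear program of polynomial size.

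#### B.1.2 Statistical recovery: part (b)

Number the epochs $\tau=1,\dots,J$. Let $v_\tau\in\mathbb Z_q^n$ be the concatenation of the actions in epoch $\tau$, and let $v_\tau^{[i]}$ be $v_\tau$ with all but its $i$th chunk set to zero. The entries of the state in epoch $\tau$ are

$$
m_{\tau,0}=\langle c,v_{\tau-1}\rangle,\qquad m_{\tau,i}=\langle c,v_\tau^{[i]}\rangle\quad(1\le i<B).
$$

Each epoch uses one token $(r_\tau,\eta_\tau)$. A random trajectory is therefore equivalent to the list, over $\tau$, of $v_\tau$, $r_\tau$, and

$$
z_\tau=\langle c,v_{\tau-1}\rangle+\langle k,\rho(r_\tau)\rangle+\eta_\tau\bmod q, \tag{4}
$$

$$
b_{\tau,j}=\langle k,r_\tau\rangle+\sum_{i\le j}g_im_{\tau,i}+\xi_{\tau,j}\bmod P\qquad(0\le j<B). \tag{5}
$$

Say that a candidate key pair $(c',k')$ *passes* epoch $\tau\ge2$ if

$$
\big(b_{\tau,0}-\langle k',r_\tau\rangle-g_0\langle c',v_{\tau-1}\rangle\big)\bmod P<g_0/4.
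$$

The true pair always passes.

If $k'\ne k$, then $\langle k-k',r_\tau\rangle \bmod P$ is uniform on a subgroup of $\mathbb Z_P$ generated by a power of two smaller than $K$. This generator divides $g_0/4$, so the candidate passes with probability $g_0/(4P)\le 1/2$.

If $k'=k$ and $c'\ne c$, the tested quantity is $\xi_{\tau,0}+g_0\langle c-c',v_{\tau-1}\rangle\bmod P$. The inner product has magnitude at most $2\Lambda<G$, so the candidate passes only if it is zero. That has probability at most $1/q\le1/2$.

Given the keys, these events are independent across epochs. There are $2^{\operatorname{poly}(n)}$ candidates, so $\operatorname{poly}(n)$ epochs eliminate every false one with probability at least $1-2^{-n}$. The pair $(c,k)$ determines $T$ and $\phi^*$.

#### B.1.3 Indistinguishability: part (c)

Fix a circuit of size $2^{n^\gamma}$. We may assume $J\le2^{n^\gamma}$, so $J\cdot\operatorname{poly}(n)/G$ is negligible. Every reduction below has size $2^{n^\gamma}\operatorname{poly}(n)$. Define

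$$
U_\tau=g_0v_{\tau-1}+\sum_{i=1}^{B-1}g_iv_\tau^{[i]}\in\mathbb Z^n,\qquad\text{so that}\qquad\langle c,U_\tau\rangle=\sum_{i=0}^{B-1}g_im_{\tau,i}. \tag{6}
$$

The entries of $U_\tau$ lie in $[0,2qg_0)$ and do not depend on the keys. We modify the experiment in stages. "Distance" means total variation distance.

**Hybrid 0.** Draw $r_\tau^\circ$ uniformly from $\mathbb Z_P^{h+n}$, set

$$
r_\tau=r_\tau^\circ-(0,U_\tau)\bmod P,
$$

and apply (4) and (5). The $r_\tau$ are uniform and independent of the $v_\tau$, so this is a random trajectory of $M\sim\mathfrak M_n$.

**Hybrid 1.** Draw a matrix $R\sim\chi_h^{h\times n}$ once, and set

$$
r_\tau^\circ=(u_\tau,\ R^\top u_\tau+\nu_\tau\bmod P),
$$

with $u_\tau$ uniform in $\mathbb Z_P^h$ and $\nu_\tau\sim\chi_h^n$. A reduction given the $r^\circ_\tau$ can sample everything else itself. By Lemma 1, the acceptance probability changes negligibly.

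**Hybrid 2.** In (4), replace $\rho(r_\tau)$ by $\rho(r_\tau^\circ)$.

The two agree unless one of the last $n$ coordinates of $r_\tau^\circ$ has residue less than $2qg_0$ modulo $P/L$. A draw from $\chi_h$ is odd with probability at least $1/4$. So, except with probability $n(3/4)^h$, every column of $R$ has an odd entry. In that case each of these coordinates is uniform in $\mathbb Z_P$. The distance is at most $n(3/4)^h+2JnqL/G$, which is negligible.

**Hybrid 3.** Let

$$
W=\begin{pmatrix}-R\\ I_n\end{pmatrix},\qquad k=k^\circ+Wc,
$$

where $k^\circ$ is uniform in $\{0,\dots,K-1\}^{h+n}$.

In Hybrid 2, $k$ was independent of all the other underlying random variables. We have $\|Wc\|_1\le h^2n^2+n^2\le2h^2n^2$. By Lemma 2, the distance is at most $2h^2n^2/K=2/n$.

**Hybrid 4.** Replace (5) by

$$
b_{\tau,j}=\langle k^\circ,r_\tau\rangle+\xi_{\tau,j}\bmod P. \tag{7}
$$

To bound the distance, note that $W^\top r_\tau\equiv\nu_\tau-U_\tau\pmod P$. Together with (6), this shows that in Hybrid 3,

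$$
b_{\tau,j}\equiv\langle k^\circ,r_\tau\rangle+\xi_{\tau,j}+\Big[\langle c,\nu_\tau\rangle-\sum_{j<i<B}g_im_{\tau,i}\Big]\pmod P.
$$

The bracket does not depend on any $\xi$. Since $g_j\ge G$, its magnitude is at most $(hn^2+2\Lambda)g_j/G$. Condition on everything except the $\xi_{\tau,j}$ and apply Lemma 2. The distance is at most $4JB(hn^2+2\Lambda)/G$, which is negligible.

**Hybrid 5.** Make the $z_\tau$ independent and uniform.

In Hybrid 4, the key $c$ enters the trajectory only through

$$
z_\tau\equiv\big\langle c,\ v_{\tau-1}+W^\top\rho(r_\tau^\circ)\big\rangle+\eta_\tau+\langle k^\circ,\rho(r^\circ_\tau)\rangle\pmod q.
$$

Suppose we are given $J$ pairs $(\bar v_\tau,\bar z_\tau)\in\mathbb Z_q^n\times\mathbb Z_q$, which are either uniform or LWE samples with secret $c\sim\chi_n^n$. Sample $R$, $k^\circ$, $v_J$, and all $u_\tau,\nu_\tau,\xi_{\tau,j}$. These determine $W$ and every $r_\tau^\circ$. For $\tau=1,\dots,J$, set

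$$
v_{\tau-1}=\bar v_\tau-W^\top\rho(r_\tau^\circ)\bmod q,\qquad z_\tau=\bar z_\tau+\langle k^\circ,\rho(r_\tau^\circ)\rangle\bmod q.
$$

Then compute $U_\tau$, $r_\tau$ and (7), none of which requires $c$.

The shifts $W^\top\rho(r^\circ_\tau)$ are independent of the given pairs. So $v_0,\dots,v_{J-1}$ are uniform, and independent of one another and of all that we sampled. LWE samples therefore produce exactly Hybrid 4, and uniform pairs produce exactly Hybrid 5. By Lemma 1, the change is negligible.

**Hybrid 6.** Make the $r_\tau^\circ$ uniform again.

In Hybrid 5, $R$ and the $\nu_\tau$ enter only through the $r_\tau^\circ$, so Lemma 1 applies. The $r_\tau$ are now uniform and independent of the actions.

**Hybrid 7.** In (7), replace $\langle k^\circ,r_\tau\rangle$ by an independent uniform $b_\tau^\circ\in\mathbb Z_P$.

To justify this, first replace $k^\circ$ by $k^\circ+(k',0)$ with $k'\sim\chi_h^h$. By Lemma 2, the distance is at most $h^2/K=n^{-3}$. Next, add one draw $\eta'_\tau\sim\chi_h$ to all the $b_{\tau,j}$ of epoch $\tau$. By Lemma 2, the distance is at most $4JBh/G$. Writing $r_\tau'$ for the first $h$ coordinates of $r_\tau$, we now have

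$$
b_{\tau,j}\equiv\big(\langle k',r_\tau'\rangle+\eta_\tau'\big)+\langle k^\circ,r_\tau\rangle+\xi_{\tau,j}\pmod P.
$$

Lemma 1 replaces the term in parentheses by a uniform value, which gives Hybrid 7.

Hybrid 7 is a random trajectory of $M_0$. The total advantage is at most $2/n+n^{-3}+n^{-\omega(1)}\le3/n$.

#### B.1.4 Hardness of learning: part (d)

Suppose a circuit of size $2^{n^\gamma}$ outputs a table $T'$ isomorphic to $T$ with probability $\pi$. We build a distinguisher. Run the circuit on an initial segment of the trajectory, and reject unless it returns a complete table with at most $N$ states. Then read $nN$ further complete epochs.

For each state of $T'$, run $T'$ from that state on the actions of these epochs. Some state occurs at the start of at least $n$ of them. Choose $n$ such epochs by a fixed rule. Accept if, for some starting state, the chosen values $z_\tau$ all lie within $q/8$ of the first one, modulo $q$.

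Suppose $T'$ is correct. For the right starting state, the chosen epochs share the same $m_0$. Since $|\langle k,\rho(r)\rangle+\eta|\le q/16$, the distinguisher accepts.

In $M_0$, the new $z_\tau$ are uniform and independent of both $T'$ and the actions. So the distinguisher accepts with probability at most $N2^{-(n-1)}$.

The distinguisher has size $2^{n^\gamma}+\operatorname{poly}(N)$. The construction does not depend on $\gamma$, so we may apply part (c) with some $\gamma'\in(\gamma,\alpha)$. This gives $\pi\le3/n+N2^{-(n-1)}\le4/n$, and completes the proof of Theorem 1. ∎

### B.2 Proof of Theorem 2

**The instance.** Let $\mathcal S=\{0,1\}$, $\mathcal A=\{1,\dots,n\}$, $s_0=0$ and $T(s,a)=s\oplus c_a$. Here $c\in\{0,1\}^n$ is uniform among vectors of weight between $n/4$ and $3n/4$, which gives the coverage claim. Relabeling the states does not change $c$, so recovering $T$ means recovering $c$.

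Let $\phi^*:\{0,1\}^n\to\{0,1\}$ be a uniformly random balanced function. State $s$ emits a uniform element of $(\phi^*)^{-1}(s)$. Call a dataset *small* if it has at most $n^3+n$ distinct elements. The class $\mathcal F$ consists of $\phi^*$, $1-\phi^*$, and the indicators of all small sets. Thus $\log|\mathcal F|=O(n^4)$.

The oracle answers as follows:

1. If $D_1$ is small, return its indicator.
2. Otherwise, if $\phi^*$ is constant on $D_1$, return whichever of $\phi^*$ and $1-\phi^*$ equals $1$ there.
3. Otherwise, return the zero function.

This is a valid training oracle. In case 1, the indicator is consistent whenever $D_0$ and $D_1$ are disjoint. If $D_1$ is not small, only the classifier of case 2 can equal $1$ on all of it.

**An idealized experiment.** Let $m=2^{n/8}$. We make two changes. First, draw $c$ uniformly from $\{0,1\}^n$, at a cost of $2e^{-n/8}$ in total variation. Second, draw observations without replacement, at a cost of at most $m^2/2^n$.

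By symmetry, the observations now form a uniform sequence of distinct strings, independent of $c$ and of the actions. Given all of these, $\phi^*$ is uniform among balanced functions with $\phi^*(x_t)=s_t$ for every $t$.

Run the learner with a *blind* oracle that skips case 2. Its queries and its output then depend only on the trajectory and its own randomness. In particular, it outputs $c$ with probability at most $2^{-n}$. The run with the real oracle is identical unless some query of the blind run falls under case 2.

**Case 2 is unlikely.** Let $p_t\in\mathbb F_2^n$ record the parity of the number of uses of each action before time $t$, so that $s_t=\langle c,p_t\rangle\bmod2$. By Lemma 3, except with probability $2^{-\Omega(n^2)}$, any $n$ times that are pairwise at least $n^2$ apart give vectors $p_t$ whose affine span has dimension at least $n/4$. Fix such an action sequence, the observations, and the learner's randomness. This fixes the blind queries, and $c$ is still uniform.

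A dataset $D_1$ that is not small contains either $n$ unobserved strings or $n^3$ observed ones.

- In the first case, reveal the labels of $n$ unobserved strings in turn. Each takes any given value with conditional probability at most $2^{n-1}/(2^n-m-n)\le2/3$. So they all agree with probability at most $(2/3)^{n-1}$.
- In the second case, sort the observation times and keep every $n^2$th one. This gives $n$ times that are pairwise at least $n^2$ apart. Equality of their states imposes at least $n/4$ independent linear conditions on $c$, and so has probability at most $2^{-n/4}$.

A union bound over the $m$ queries gives $O(2^{-n/8})$. Adding the other error terms proves the theorem. ∎

### B.3 Proof of Theorem 3

**Anchors.** Each hold begins with the period test of Lemma 4(b), and continues for $(n_s+1)(N+\hat t_{\rm mix})$ more steps. Let $\ell\le N$ be the period found, and let $g=\ell\lceil\hat t_{\rm mix}/\ell\rceil\le N+\hat t_{\rm mix}$. The *anchor* of the round consists of the observations made $g,2g,\dots,n_sg$ steps before the end of the hold.

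These times are at least $N+\hat t_{\rm mix}$ steps into the hold, so the state has already entered its cycle. If $\ell$ is correct, they all show the state in which the following walk begins. They are also at least $\hat t_{\rm mix}$ steps from one another, from every other anchor, and from every walk.

**The algorithm.** Maintain one reference dataset for each discovered state. To *identify* a new dataset, ask the oracle to separate it from each reference in turn. If the oracle fails for some reference, assign the dataset to that state. Otherwise, create a new state with this dataset as its reference.

1. Identify all $J$ anchors.
2. Trace each walk from its anchor's state through the known transitions, stopping at the first unknown transition.
3. If some unknown transition stops at least $2n_s$ walks, take the observation just after that transition in the first $2n_s$ of them. Identify this dataset, record the transition, and return to step 2. Otherwise, halt.

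Ties are broken by a fixed order. The algorithm also halts if it creates more than $N$ states, so it always runs in polynomial time.

**Correctness.** Condition on the actions, which are independent of the noise. Consider the execution in which every period test and every comparison is answered correctly. The times that make up its datasets are deterministic, and each dataset shows a single state. The actual execution follows this one unless one of its tests fails, so it suffices to take a union bound over those tests.

By realizability, datasets of different states are always separated. Now take two datasets of the same state. They contain subsets of size $n_s$ whose $2n_s$ times are pairwise at least $\hat t_{\rm mix}$ apart. This is immediate if either is an anchor. If both come from walks, each spans $2n_s$ rounds, so we can choose subsets from disjoint sets of rounds. By Lemma 4(a), the datasets are separated with probability at most $|\mathcal F|(9/16)^{n_s}$.

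There are at most $N(J+N|\mathcal A|)$ comparisons and $J$ period tests. The total failure probability is thus at most

$$
N(2J+N|\mathcal A|)\,|\mathcal F|\,(9/16)^{n_s}\le\delta.
$$

At termination, each unknown transition stops fewer than $2n_s$ walks. So all but at most $2n_s|\mathcal S||\mathcal A|$ walks are traced to their end, and these are labeled correctly.

**Completeness.** Under the condition on $H$, Markov's inequality shows that each walk traverses every transition with probability at least $1/2$, given the past. By the Azuma–Hoeffding inequality, more than $J/4\ge2n_sN|\mathcal A|$ walks do so, except with probability $e^{-J/8}\le\delta$. At least one of these walks is traced to its end, so every transition is known. ∎

## C Useful Lemmata

**Lemma 1 (short secrets; Applebaum et al., 2009).** *Let $(d,p)$ be $(n,q)$ or $(h,P)$, let $\ell\le n$, and let $R\sim\chi_d^{d\times\ell}$. Consider samples $(u,R^\top u+\nu\bmod p)$, with fresh uniform $u\in\mathbb Z_p^d$ and fresh $\nu\sim\chi_d^\ell$. Under Assumption 1, circuits of size $2^{n^\gamma}\operatorname{poly}(n)$ distinguish them from uniform samples with negligible advantage.*

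*Proof.* Both LWE problems are $2^{n^\alpha}$-hard, because $q=\operatorname{poly}(n)$ and $\log_2P\le n^2\le h^\beta$. By a hybrid argument over the columns of $R$, it suffices to treat $\ell=1$.

Take $2d$ samples of $\mathrm{LWE}(d,p)$. Except with probability $2^{-d}$, some $d$ of their vectors are linearly independent modulo $2$. These form the rows of a matrix $V$ that is invertible modulo $p$. Let $\bar b=Vy+\bar\eta$ be the corresponding values. The selection depends only on the vectors, so $\bar\eta\sim\chi_d^d$.

Map each further sample $(u,b)$ to $(u',\,b+\langle u',\bar b\rangle)$ modulo $p$, where $u'=-V^{-\top}u$. An LWE sample becomes $(u',\langle\bar\eta,u'\rangle+\eta)$ with $u'$ uniform. A uniform sample stays uniform. ∎

**Lemma 2 (flooding).** *Let $X$ have independent coordinates, with $X_i$ uniform on $I_i$ consecutive integers. For a fixed integer vector $\zeta$, the total variation distance between $X$ and $X+\zeta$ is at most $\sum_i|\zeta_i|/I_i$.*

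*Proof.* In coordinate $i$, the distance is $\min(1,|\zeta_i|/I_i)$. Total variation distance is subadditive over product distributions. ∎

**Lemma 3.** *Let $p_t$, for $0\le t<2^{n/8}$, be a walk on $\mathbb F_2^n$ that flips one uniformly chosen coordinate per step. With probability $1-2^{-\Omega(n^2)}$, for every set of $n$ times that are pairwise at least $n^2$ apart, the affine span of the corresponding $p_t$ has dimension at least $n/4$.*

*Proof.* By Fourier inversion, the probability of being at a given point after $g\ge n^2$ steps, from any start, is at most

$$
2^{-n}\sum_{I\subseteq\{1,\dots,n\}}\Big|1-\frac{2|I|}{n}\Big|^g\le2^{-n}\big(2+2^ne^{-2n}\big)\le3\cdot2^{-n}.
$$

Fix $n$ such times, in increasing order. If their span has dimension less than $n/4$, then at least $3n/4$ of the points lie in the affine span of their predecessors, and that span has at most $2^{n/4-1}$ elements. For each point, this has probability at most $2^{1-3n/4}$ given the earlier points. A union bound over the choice of times and of these points gives

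$$
2^{n^2/8}\cdot2^n\cdot2^{(1-3n/4)(3n/4)}=2^{-7n^2/16+O(n)}.\qquad∎
$$

**Lemma 4 (Levine et al., 2025a).** *Fix an action sequence independently of the noise, and a positive integer $n_s$.*

*(a) Let $D_0$ and $D_1$ each consist of $n_s$ observations of the same state. Suppose their $2n_s$ times are fixed in advance, are pairwise at least $\hat t_{\rm mix}$ apart, and are all at least $\hat t_{\rm mix}$. Then some $f\in\mathcal F$ equals $0$ on $D_0$ and $1$ on $D_1$ with probability at most $|\mathcal F|(9/16)^{n_s}$.*

*(b) There is a test that repeats one action for a predetermined $O((N+\hat t_{\rm mix})n_s)$ steps, makes fewer than $N$ oracle calls, and returns the length of the resulting latent cycle. It fails with probability at most $N|\mathcal F|(9/16)^{n_s}$.*

Both statements are established in the proof of their Proposition 1. Part (b) is the first phase of their CycleFind subroutine, applied to a single action.

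## D Discussion of Assumptions

Like Levine et al. (2025a), we have not required that $x_t$ determine the exogenous state $e_t$. Efroni et al. (2022) and Levine et al. (2024) do require this, which makes the observed process an MDP. Theorem 1 still holds under that requirement.

To see this, draw an independent uniform key $y\in\mathbb Z_q^n$. In both $M$ and $M_0$, append to each observation one fresh pair

$$
\big(u,\ \langle y,u\rangle+\eta+\sigma q/2\bmod q\big)
$$

for each of the $\operatorname{poly}(n)$ bits $\sigma$ of $e_t$. Since $|\eta|\le n<q/4$, the exogenous state is now a function of the observation.

Take $\mathcal F$ to be the linear classifiers on the enlarged observations. Those of Proposition 1 give the new coordinates weight zero, so parts (a) and (b) are unchanged. One more application of Assumption 1 at each end of the hybrid sequence replaces the appended pairs by uniform ones. This adds a negligible advantage, so parts (c) and (d) also continue to hold.
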